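# Basins of the Median Reprojection Error in Triangulation with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

*The objective of least median squares (LMS) triangulation from $N$ views can have on the order of $N^3$ local minima. We ask how many of them are really different. Put two points of median error at most $t$ in the same basin if they can be joined without the error exceeding $(1+\varepsilon)t$, where $0<\varepsilon<1$. Assume the $\ell_\infty$ image norm, cameras of bounded distortion (e.g., square pixels and a field of view bounded away from $180^\circ$), and $t$ at most the focal length $F$. We prove that the worst-case number of basins is $\Theta(\min\{N^3,N^2/\varepsilon\})$, and we also determine its sharp dependence on how unequal the camera distances are. The upper bound comes from a fixed pattern of $O(1/\varepsilon)$ image cells around each measurement. Sweeping the back-projections of these cells gives a deterministic algorithm with a global guarantee. If some point has median error at most $F/2$, the error of its output is within a factor $1+\varepsilon$ of the larger of the optimum and a chosen floor $t_0$. Its runtime is $O((1/\varepsilon+\log\log(F/t_0))\,N^2\log N)$.*

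## 1. Introduction

Triangulation recovers a scene point from its images $\mathbf u_1,\dots,\mathbf u_N$ in known cameras $\mathbf P_1,\dots,\mathbf P_N$. When some measurements are wrong, a standard remedy is to minimize the median reprojection error

$$
M(\mathbf x)=\operatorname*{median}_{i}\ r_i(\mathbf x),\qquad r_i(\mathbf x)=\left\|\mathbf u_i-\frac{\mathbf P_i^{1:2}\tilde{\mathbf x}}{\mathbf P_i^{3}\tilde{\mathbf x}}\right\|_\infty, \tag{1}
$$

over the convex set $\Omega$ of points in front of all cameras. Here $\tilde{\mathbf x}=(\mathbf x,1)$, and superscripts select rows.

Zhang, Chin and Suter [15] proposed Q-sweep, a descent method for (1). Each of its steps minimizes $M$ along a half-line by a plane sweep, in $O(N^2\log N)$ time, and its goal is a local minimum. This raises a question about the landscape being searched. A ridge between two local minima matters little if it is only a tiny fraction higher than they are. *How many local minima remain distinct when such ridges are ignored, and how many sweeps does it take to visit them all?*

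**Existing algorithms and counts.** Li [11] solves (1) exactly by enumerating bases in the manner of Matoušek [12]; for the median there are $O(N^4)$ of them. For a fixed error threshold, a largest inlier set can be found in $O(N^4)$ time by the method of Enqvist et al. [5], or in $O(N^3)$ time from the arrangement of the bounding planes [4]. The convex relaxations of [9] and, for a truncated loss, of [8] have no worst-case approximation ratio. The voting scheme of Aiger et al. [1] is linear in $N$. Its tolerance is additive, however, and its cost is polynomial in the ratio of the scene size to that tolerance. We know of no published subcubic algorithm with a $(1+\varepsilon)$ guarantee for (1).

Krivulin [10] showed that generic LMS regression with $p$ parameters has $\binom{p+\lfloor (N-1)/2\rfloor}{p}$ local minima, and Clarkson [2] bounded the local minima of levels in arrangements. These counts take no account of the height of the ridges.

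**Contributions.** Assume that the distortion $\kappa$ of the cameras is bounded, and let $F$ be their effective focal length (see Sec. 2 for definitions).

- At an error level $t\le F$, ignore ridges up to height $(1+\varepsilon)t$, where $0<\varepsilon<1$. Consider the points at which the pixel footprints of the inlying cameras differ by a factor of at most $\Delta\in(1,\infty]$. The worst-case number of basins that they occupy is
$$
\Theta\!\left(N\cdot\min\left\{N^2,\ \frac N\varepsilon,\ \frac{\Delta^2}{\varepsilon^2}\right\}\right). \tag{2}
$$
- Over all error levels up to $F/(6\kappa)$ together, only $O(N^2)$ local minima can be pairwise separated by ridges more than $8\kappa$ times as high as they are. This is also tight.
- If the optimum is below $F/2$, then (1) can be approximated within $1+\varepsilon$, down to a floor $t_0$. For fixed $\varepsilon$, the total cost is that of $O(\log\log(F/t_0))$ steps of Q-sweep. If $\Delta$ is bounded at an optimum, a randomized variant takes near-linear time.
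- Any constant-factor approximation is at least as hard as detecting collinear points, for which no truly subquadratic algorithm is known in general [3].

**Differentiation against LMS regression.** The closest earlier result is due to Erickson, Har-Peled and Mount [6]. They approximate LMS regression with three parameters, one of them an intercept, in time $N^2/\varepsilon$ up to logarithms. The ideas of anchoring the search at an inlier and of padding an instance to shift the median come from that setting. There, the intercept affects all residuals equally, so any inlier can be the anchor.

Triangulation has no intercept, and a displacement that is negligible to a distant camera can be large to a near one. We therefore choose the anchor by a minimum-slack rule. The anchor fixes two coordinates at once, yet the rule makes $O(1/\varepsilon)$ cells suffice for both. That lines are easier to approximate than general constraints was observed, without outliers, by Gao, Langberg and Schulman [7].

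## 2. Background

The median is the $K$-th smallest value, where $K=\lceil N/2\rceil$. Put $k=N-K$. Write

$$
r_i(\mathbf x)=\frac{\|E_i(\mathbf x)\|_\infty}{D_i(\mathbf x)},\qquad E_i(\mathbf x)=\mathbf A_i\mathbf x+\mathbf b_i,\qquad D_i(\mathbf x)=\mathbf c_i^T\mathbf x+d_i,
$$

so that $\Omega=\{\mathbf x: D_i(\mathbf x)>0\ \forall i\}$. Unmarked norms are Euclidean or spectral. Scaling $E_i$ and $D_i$ together does not change $r_i$, so we normalize to $\|\mathbf A_i\|=1$. We then call $D_i(\mathbf x)$ the *footprint* of view $i$; it is roughly the size of one pixel at $\mathbf x$. The cone

$$
C_i(t)=\{\mathbf x: D_i(\mathbf x)>0,\ \|E_i(\mathbf x)\|_\infty\le tD_i(\mathbf x)\}
$$

is convex. A point of $\Omega$ has $M\le t$ exactly when it lies in at least $K$ of these cones.

**Definition 1 (Distortion and focal length).** *An instance has distortion at most $\kappa\ge1$ if*

$$
\|\mathbf A_i\mathbf v\|\ge\|\mathbf v\|/\kappa\qquad\text{for all } i \text{ and all } \mathbf v\perp\mathbf c_i. \tag{3}
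$$

*Its effective focal length is $F=\min_i 1/\|\mathbf c_i\|$.*

For example, take a camera with square pixels, focal length $f$, principal point $\mathbf u_0$ and rotation $\mathbf R$. Before normalization, $\mathbf A_i=[-f\mathbf I\mid\mathbf u_i-\mathbf u_0]\mathbf R$, and $\mathbf c_i^T$ is the last row of $\mathbf R$. If the measurement is at angle $\varphi$ from the optical axis, this view has distortion $\sec\varphi$ and effective focal length $f\sec\varphi$. A $120^\circ$ field of view thus gives $\kappa\le2$. Asymptotic notation below treats $\kappa$ as a constant. Camera positions are unrestricted.

**Definition 2 (Inliers and spread).** *The inliers of $\mathbf x\in\Omega$ are $S(\mathbf x)=\{i:r_i(\mathbf x)\le M(\mathbf x)\}$. The spread of $\mathbf x$ is the maximum of $D_i(\mathbf x)/D_j(\mathbf x)$ over $i,j\in S(\mathbf x)$.*

**Definition 3 (Basin).** *A $(t,\varepsilon)$-basin is a connected component of $\{\mathbf x\in\Omega:M(\mathbf x)\le(1+\varepsilon)t\}$ that contains a point with $M\le t$. Let $\beta(t,\varepsilon,\Delta)$ be the number of basins that contain such a point of spread at most $\Delta$.*

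In particular, $\beta(t,\varepsilon,\infty)$ counts all basins.

## 3. Globally approximate LMS triangulation

Algorithm 1 is a search over error levels. Its subroutine TEST$(t,\varepsilon)$ returns either null or a point of $\Omega$ with $M\le(1+\varepsilon)t$. We show below that the deterministic version of TEST succeeds whenever some point has $M\le t$. Runtimes count real arithmetic operations, including cube roots.

> **Algorithm 1.** Beam sweep for LMS triangulation.
>
> **Require:** the views, an accuracy $\varepsilon$, a floor $t_0$.
> 1. $\hat{\mathbf x}\leftarrow$ TEST$(F/2,1)$. If this is null, stop.
> 2. $lo\leftarrow t_0$, $hi\leftarrow F$.
> 3. While $hi>(1+\varepsilon)\,lo$:
>    - $g\leftarrow(hi/lo)^{1/3}$, $\ t\leftarrow g\cdot lo$, $\ \delta\leftarrow\min\{1,g-1\}$.
>    - If TEST$(t,\delta)$ returns a point, store it as $\hat{\mathbf x}$ and set $hi\leftarrow(1+\delta)t$. Otherwise set $lo\leftarrow t$.
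> 4. Return $\hat{\mathbf x}$.

Secs. 3.1 and 3.2 construct TEST for fixed $0<t\le F$ and $0<\varepsilon\le1$.

### 3.1. Choosing the beams

**Definition 4 (Beam).** *A beam is a pair $(j,Q)$ of a view $j$ and a closed axis-parallel square $Q\subseteq[-1,1]^2$. Its section at $s>0$ is*

$$
X(s)=\{\mathbf y: D_j(\mathbf y)=s,\ E_j(\mathbf y)\in tsQ\}.
$$

*The beam captures $\mathbf x\in\Omega$ if, for $s=D_j(\mathbf x)$,*

$$
\mathbf x\in X(s)\subseteq C_i((1+\varepsilon)t)\qquad\text{for all } i\in S(\mathbf x).
$$

By (3), the map $(E_j,D_j)$ is an affine bijection of $\mathbb R^3$. Hence $X(s)$ is a parallelogram whose corners are affine functions of $s$.

Define the *slack* of view $i$ as

$$
\sigma_i(\mathbf y)=(1+\varepsilon)tD_i(\mathbf y)-\|E_i(\mathbf y)\|_\infty .
$$

**Lemma 1.** *Let $Q$ have side $h$, and let $\mathbf x\in\Omega$ lie in the section $X(s)$ of $(j,Q)$. If $\sigma_i(\mathbf x)\ge5\kappa tsh$ for all $i\in S(\mathbf x)$, then the beam captures $\mathbf x$.*

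*Proof.* Let $\mathbf y\in X(s)$. Then $\mathbf y-\mathbf x\perp\mathbf c_j$, so (3) gives

$$
\|\mathbf y-\mathbf x\|\le\kappa\|E_j(\mathbf y)-E_j(\mathbf x)\|\le\sqrt2\,\kappa tsh .
$$

Each $\sigma_i$ is Lipschitz with constant $(1+\varepsilon)t\|\mathbf c_i\|+1\le3$. Since $3\sqrt2<5$, we get $\sigma_i(\mathbf y)>0$ for all $i\in S(\mathbf x)$. This implies both $D_i(\mathbf y)>0$ and $r_i(\mathbf y)<(1+\varepsilon)t$. ∎

We use two subdivisions of $[-1,1]^2$.

- The *uniform pattern* for spread $\Delta$ is the grid of $\lceil10\kappa\Delta/\varepsilon\rceil^2$ equal squares.
- The *graded pattern* is a truncated Whitney decomposition [14]. Starting from $[-1,1]^2$, split any square $Q$ of side $h$ into four as long as
$$
5\kappa h>1+\varepsilon-\max_{\mathbf e\in Q}\|\mathbf e\|_\infty. \tag{4}
$$

**Lemma 2.** *The graded pattern has $O(\kappa^2/\varepsilon)$ squares.*

*Proof.* A square that is split has $h>\varepsilon/(5\kappa)$. By (4), all its points satisfy $\|\mathbf e\|_\infty>1-6\kappa h$. That part of $[-1,1]^2$ has area at most $48\kappa h$, so at most $48\kappa/h$ squares of side $h$ are split. Summing over the dyadic values $h>\varepsilon/(5\kappa)$ gives at most $480\kappa^2/\varepsilon$ splits. Each split adds three squares. ∎

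**Lemma 3.** *Let $\mathbf x\in\Omega$ have $M(\mathbf x)\le t$.*

*(a) Some beam $(j,Q)$ with $Q$ in the graded pattern captures $\mathbf x$.*

*(b) If $\mathbf x$ has spread at most $\Delta$, then for every $j\in S(\mathbf x)$ some beam $(j,Q)$ with $Q$ in the uniform pattern captures $\mathbf x$.*

*Proof.* For $j\in S(\mathbf x)$, put $s=D_j(\mathbf x)$ and $\mathbf e=E_j(\mathbf x)/(ts)\in[-1,1]^2$. Let $Q$ be a square of the pattern containing $\mathbf e$, and let $h$ be its side. Then $\mathbf x\in X(s)$.

For (a), choose $j$ to be the inlier with the smallest slack at $\mathbf x$. Since (4) fails for $Q$, every $i\in S(\mathbf x)$ satisfies

$$
\sigma_i(\mathbf x)\ge\sigma_j(\mathbf x)=ts\,(1+\varepsilon-\|\mathbf e\|_\infty)\ge5\kappa tsh .
$$

For (b), we have $h\le\varepsilon/(5\kappa\Delta)$, so every $i\in S(\mathbf x)$ satisfies

$$
\sigma_i(\mathbf x)\ge\varepsilon tD_i(\mathbf x)\ge\varepsilon ts/\Delta\ge5\kappa tsh .
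$$

In both cases Lemma 1 applies. ∎

Part (a) explains why large cells are allowed near the measurement. If the view of least slack sees $\mathbf x$ well inside its error square, then every other inlier has room to spare as well.

### 3.2. Sweeping a beam

For a given beam, define

$$
I_i=\{s>0:X(s)\subseteq C_i((1+\varepsilon)t)\},\qquad I_0=\{s>0:X(s)\cap\Omega\ne\emptyset\}. \tag{5}
$$

Each $I_i$ with $i\ge1$ is cut out by five linear inequalities for each of the four corners of $X(s)$. It is therefore an interval, computable in constant time.

The set $I_0$ is the image under $D_j$ of a convex set defined by $O(N)$ linear inequalities, so it is also an interval. A constant number of linear programs in at most four variables determine $I_0$, including whether its endpoints belong to it. (One extra variable handles the strict inequalities.) Each program takes $O(N)$ time [13].

> **Algorithm 2.** TEST$(t,\varepsilon)$.
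> 1. For each view $j$ and each square $Q$ of the graded pattern:
>    - Compute the intervals (5) and sort their endpoints.
>    - Sweep to find an $s\in I_0$ lying in at least $K$ of $I_1,\dots,I_N$.
>    - If there is one, return a point of $X(s)\cap\Omega$, found by linear programming.
> 2. Return null.

A returned point lies in $K$ cones $C_i((1+\varepsilon)t)$, so it has $M\le(1+\varepsilon)t$. If one of the beams captures some point, then a point is returned. Each beam costs $O(N\log N)$ time.

In the *randomized variant*, one view $j$ is drawn uniformly at the start of Algorithm 1. Every call to TEST then uses only that view, with the uniform pattern for a given $\Delta$.

### 3.3. Global guarantee and complexity

**Theorem 1.** *Assume distortion at most $\kappa$. Let $0<\varepsilon<1$, $0<t_0\le F/4$ and $\Lambda=\log_2\log_2(F/t_0)$. Let $\mathbf x\in\Omega$ be any point with $M(\mathbf x)\le F/2$.*

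*(a) Algorithm 1 runs in $O((\varepsilon^{-1}+\Lambda)N^2\log N)$ time and returns $\hat{\mathbf x}\in\Omega$ with*

$$
M(\hat{\mathbf x})\le(1+\varepsilon)\max\{M(\mathbf x),t_0\}. \tag{6}
$$

*(b) The randomized variant runs in $O((\varepsilon^{-2}+\Lambda)\Delta^2N\log N)$ time. If $\mathbf x$ has spread at most $\Delta$, it achieves (6) with probability at least $1/2$.*

*Proof.* In (a), Lemma 3(a) shows that TEST succeeds whenever $M(\mathbf x)\le t\le F$. In (b), Lemma 3(b) gives the same conclusion on the event $j\in S(\mathbf x)$, which has probability at least $K/N\ge1/2$.

Thus Step 1 succeeds, and the loop preserves

$$
M(\hat{\mathbf x})\le hi\le F,\qquad lo\le\max\{M(\mathbf x),t_0\}.
$$

On termination these give (6).

Each iteration multiplies $\ln(hi/lo)$ by at most $2/3$. Hence $O(\Lambda)$ iterations have $\delta=1$. In the others, $\delta\ge\frac13\ln(hi/lo)$, and this quantity decreases geometrically while staying above $\frac13\ln(1+\varepsilon)$. Over those iterations, $\sum\delta^{-1}=O(\varepsilon^{-1})$ and $\sum\delta^{-2}=O(\varepsilon^{-2})$. A call to TEST sweeps $O(N/\delta)$ beams in (a), by Lemma 2, and $O(\Delta^2/\delta^2)$ beams in (b). The runtimes follow. ∎

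The output in (a) does not depend on $\mathbf x$. So (6) also holds with $\inf_\Omega M$ in place of $M(\mathbf x)$, whether or not the infimum is attained.

## 4. Results on the number of basins

**Theorem 2.** *Fix $\kappa\ge1$. Let $N\ge16$, $0<\varepsilon<1$ and $1<\Delta\le\infty$. The maximum of $\beta(t,\varepsilon,\Delta)$, over all $N$-view instances of distortion at most $\kappa$ and all $0<t\le F$, is*

$$
\Theta\big(N\min\{N^2,\ N/\varepsilon,\ \Delta^2/\varepsilon^2\}\big).
$$

Theorem 2 concerns one error level. For higher ridges, all levels can be treated together. Call a set of points of $\Omega$ *$\Gamma$-separated* if, for any two of its points $\mathbf x$ and $\mathbf y$, the function $M$ exceeds $\Gamma\max\{M(\mathbf x),M(\mathbf y)\}$ somewhere on the segment between them. This holds in particular if it does so on every path between them.

**Theorem 3.** *In an instance of distortion at most $\kappa$, an $8\kappa$-separated set of points with $M\le F/(6\kappa)$ has at most $N(k+1)$ elements. Conversely, for every $\Gamma\ge1$ and $N\ge4$ there is an instance of distortion $1$ with a $\Gamma$-separated set of $\Omega(N^2)$ local minima, all with $M\le F/6$.*

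Sec. 4.1 proves the upper bounds, and Sec. 4.2 the lower bounds.

### 4.1. Upper bounds

Both proofs rest on the following fact about intervals.

**Lemma 4.** *For $i=1,\dots,N$, let $I_i(t)$ be a possibly empty interval that grows weakly with $t$. Let $(s_1,t_1),\dots,(s_q,t_q)$ satisfy:*

1. *each $s_a$ lies in at least $K$ of the intervals $I_i(t_a)$;*
2. *for $a\ne b$, fewer than $K$ of the intervals $I_i(\max\{t_a,t_b\})$ contain both $s_a$ and $s_b$.*

*Then $q\le k+1$.*

*Proof.* Choose a point $p_i$ in the smallest nonempty interval among $I_i(t_1),\dots,I_i(t_q)$, or arbitrarily if all are empty. Among the indices $i$ with $s_a\notin I_i(t_a)$, let $\lambda_a$ count those with $p_i<s_a$, and let $\rho_a$ count those with $p_i\ge s_a$. By condition 1, $\lambda_a+\rho_a\le k$.

Take $a\ne b$ with $s_a\le s_b$, and an index $i$ counted by neither $\rho_a$ nor $\lambda_b$. There are three cases.

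- If $p_i<s_a$, then $I_i(t_b)$ contains $s_b$ and $p_i$, hence also $s_a$.
- If $s_a\le p_i<s_b$, then $s_a\in I_i(t_a)$ and $s_b\in I_i(t_b)$.
- If $s_b\le p_i$, then $I_i(t_a)$ contains $s_a$ and $p_i$, hence also $s_b$.

In each case $I_i(\max\{t_a,t_b\})$ contains both points. Condition 2 now gives $\rho_a+\lambda_b>k\ge\rho_a+\lambda_a$. The numbers $\lambda_a$ are therefore distinct elements of $\{0,\dots,k\}$. ∎

*Proof of the upper bound in Theorem 2.* From each basin counted by $\beta$, choose a representative with $M\le t$ and spread at most $\Delta$.

We claim that one beam captures at most $k+1$ representatives. Apply Lemma 4 to the intervals (5), taken as constant in the level, and to the values $s_a=D_j(\mathbf x_a)$ of the captured representatives $\mathbf x_a$. Condition 1 follows from the definition of capture. If $K$ intervals contained both $s_a$ and $s_b$, then $K$ cones $C_i((1+\varepsilon)t)$ would contain both $\mathbf x_a$ and $\mathbf x_b$. These cones and $\Omega$ are convex, so the two points would share a basin. This verifies condition 2 and proves the claim.

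By Lemmas 2 and 3(a), $O(N/\varepsilon)$ beams capture all the representatives. Hence $\beta=O(N^2/\varepsilon)$.

If $\Delta$ is finite, Lemma 3(b) shows that each representative is captured by at least $K\ge N/2$ of the $N\lceil10\kappa\Delta/\varepsilon\rceil^2$ uniform beams. Double counting gives

$$
\beta\le2(k+1)\lceil10\kappa\Delta/\varepsilon\rceil^2=O(N\Delta^2/\varepsilon^2).
$$

Finally, the $4N$ planes bounding the cones $C_i((1+\varepsilon)t)$ divide space into $O(N^3)$ relatively open convex faces. The part of each face inside $\Omega$ is convex, and cone membership is constant on it. Hence $\beta=O(N^3)$. ∎

*Proof of the upper bound in Theorem 3.* Assign each point to its inlier of smallest footprint. It suffices to show that at most $k+1$ points are assigned to any one view $j$.

Let $\mathbf x_1,\dots,\mathbf x_q$ be assigned to $j$, and put $t_a=M(\mathbf x_a)$ and $s_a=D_j(\mathbf x_a)$. Let $\mathbf z(s)$ be the point of the viewing ray with $E_j=0$ and $D_j=s$, and write $\mathbf z_a=\mathbf z(s_a)$. By (3), $\|\mathbf x_a-\mathbf z_a\|\le\frac32\kappa s_at_a$. Since $t_a\le F/(6\kappa)$, every view $i$ satisfies

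$$
|D_i(\mathbf x_a)-D_i(\mathbf z_a)|\le\tfrac14s_a,\qquad\|E_i(\mathbf x_a)-E_i(\mathbf z_a)\|_\infty\le\tfrac32\kappa s_at_a. \tag{7}
$$

Define the growing intervals

$$
I_i(t)=\left\{s>0:\ D_i(\mathbf z(s))\ge\tfrac34s,\ \ \mathbf z(s)\in C_i(\tfrac{10}3\kappa t)\right\}.
$$

Let $i\in S(\mathbf x_a)$. Then $D_i(\mathbf x_a)\ge s_a$, so (7) gives $D_i(\mathbf z_a)\ge\frac34D_i(\mathbf x_a)\ge\frac34s_a$ and

$$
\|E_i(\mathbf z_a)\|_\infty\le\tfrac52\kappa t_aD_i(\mathbf x_a)\le\tfrac{10}3\kappa t_aD_i(\mathbf z_a).
$$

Thus $s_a\in I_i(t_a)$, which verifies condition 1 of Lemma 4.

Conversely, suppose $s_a\in I_i(t)$ for some $t\ge t_a$. Then $s_a\le\frac43D_i(\mathbf z_a)$, so (7) gives $D_i(\mathbf x_a)\ge\frac23D_i(\mathbf z_a)$ and

$$
\|E_i(\mathbf x_a)\|_\infty\le\left(\tfrac{10}3+2\right)\kappa tD_i(\mathbf z_a)\le8\kappa tD_i(\mathbf x_a).
$$

Now put $t=\max\{t_a,t_b\}$. If $K$ intervals $I_i(t)$ contained both $s_a$ and $s_b$, then $K$ cones $C_i(8\kappa t)$ would contain the segment from $\mathbf x_a$ to $\mathbf x_b$. This contradicts separation. Condition 2 therefore holds, and $q\le k+1$. ∎

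### 4.2. Synthetic instances attaining the bounds

Write $\mathbf x=(x,y,z)$. We specify each view by an axis-parallel square in the $(y,z)$-plane or the $(x,z)$-plane. A square in the $(y,z)$-plane with centre $(p,p')$ and half-side $W_i$ stands for the view

$$
E_i(\mathbf x)=(y-p,\ z-p'),\qquad D_i(\mathbf x)=x+RW_i .
$$

For the $(x,z)$-plane, exchange $x$ and $y$. These are pinhole cameras with $\kappa=F=1$.

Let $\bar r_i=\|E_i\|_\infty/W_i$. This is the factor by which the square must be dilated about its centre to reach the projection of $\mathbf x$. Let $\bar M$ be the median of the $\bar r_i$. As $R\to\infty$, any given bounded set eventually lies in $\Omega$, and on it

$$
R\,M\to\bar M,\qquad D_i/R\to W_i\qquad\text{uniformly.} \tag{8}
$$

*Proof of the lower bound in Theorem 2.* Let $m$ be the largest integer with $16m\le N$ and $m<1/\varepsilon$. Let $h$ be the largest integer with $16mh^2\le N$ and $4h-3<\Delta$. Both are at least $1$. By maximality,

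$$
m\ge\tfrac12\min\{N/16,\ 1/\varepsilon\},\qquad h^2\ge\tfrac1{64}\min\{N/m,\ \Delta^2\}. \tag{9}
$$

Put $L=\lfloor N/4\rfloor$ and $W=4h-3$. Let $T=[-1,8h-7]$, an interval of length $2W$.

*Combs.* Let $\operatorname{comb}(o,w,n)$ be the family of $n+m$ intervals

$$
[\,o+2wl/m,\ \ o+2wl/m+2w\,],\qquad l=-m,\dots,n-1 .
$$

Its *teeth* are the points $o+2wl/m$ with $0\le l<n$. Each tooth lies in $m+1$ of the intervals.

Now dilate each interval about its centre by a factor less than $1+1/m$. No point lies in more than $m+1$ dilated intervals, because their centres are $2w/m$ apart. A point at distance exactly $w/m$ from a tooth lies in at most $m$ of them. Indeed, it lies in at most $m$ original intervals, it is at least $w/m$ from every endpoint, and endpoints move by less than $w/m$.

*Views.* Use the following squares.

1. For each $a,b\in\{0,\dots,h-1\}$, a *bundle* of $4m$ squares in the $(y,z)$-plane: the squares $J\times[8b-1,8b+1]$ for $J\in\operatorname{comb}(8a-1,1,m)$, and the squares $[8a-1,8a+1]\times J$ for $J\in\operatorname{comb}(8b-1,1,m)$.
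2. The $L+m$ squares $J\times T$ in the $(x,z)$-plane, for $J\in\operatorname{comb}(0,W,L)$.
3. $K-3m-3$ copies of $T\times T$ in the $(y,z)$-plane.

The last number is nonnegative because $3m+3\le6m\le N/2$. The total is at most $N$ because $4mh^2+L\le N/2$.

*Targets.* A *target* is a point whose coordinates are teeth of $\operatorname{comb}(0,W,L)$, $\operatorname{comb}(8a-1,1,m)$ and $\operatorname{comb}(8b-1,1,m)$ respectively, for some $a,b$. There are $Lh^2m^2$ targets. Centre a box with half-sides $(W/m,1/m,1/m)$ at each. These boxes have disjoint interiors. Complete the instance to $N$ views with squares of half-side $1$, placed so far away that $\bar r_i>2$ on every box.

At a target, each of its three combs supplies $m+1$ views with $\bar r_i\le1$. Together with item 3 this makes $K$ views, so $\bar M\le1$.

Next take a point on the boundary of the target's box, and dilate all squares by a factor less than $1+1/m\le2$. The $(y,z)$-projection of the point is within $\ell_\infty$ distance $2$ of $(8a,8b)$. The dilated squares of any other bundle $(a',b')$ stay within distance $4$ of $(8a',8b')$, so they miss it. Each of the target's three combs supplies at most $m+1$ views, and at least one supplies at most $m$. The total is at most $K-1$. Hence $\bar M\ge1+1/m$ on the boundary of every box.

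Since $\varepsilon<1/m$, we can choose $\eta>0$ with $(1+\varepsilon)(1+\eta)<1+1/m$. Put $t=(1+\eta)/R$. By (8), for large $R$ we have $t\le F$, and:

- every target has $M<t$;
- every target has spread less than $\Delta$, since all half-sides lie in $[1,W]$ and $W<\Delta$;
- $M>(1+\varepsilon)t$ on the boundary of every box.

The targets therefore lie in distinct basins. By (9),

$$
\beta\ge Lh^2m^2=\Omega\big(N\min\{Nm,\Delta^2m^2\}\big)=\Omega\big(N\min\{N^2,N/\varepsilon,\Delta^2/\varepsilon^2\}\big).\qquad∎
$$

Each box contains a local minimum of $M$ in its interior. Taking $\varepsilon=1/N$ thus gives $\Omega(N^3)$ local minima.

The construction also shows that the number of sweeps in Algorithm 2 has the right order for visiting every basin. By Lemma 4, a line meets at most $k+1$ basins, just as a beam captures points of at most $k+1$. So for $1/N\le\varepsilon<1$, some instances need $\Omega(N/\varepsilon)$ lines or beams.

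*Proof of the lower bound in Theorem 3.* Let $n=\lfloor N/4\rfloor$. In each of the two coordinate planes, take $n$ squares of half-side $1/(4\Gamma)$, centred at $(1,0),\dots,(n,0)$. Add $K-2$ copies of $[-n,n]^2$, and place the remaining squares far away.

At each of the $n^2$ points $(a,b,0)$ with $a,b\in\{1,\dots,n\}$, we have $\bar M\le1$. On the boundary of the unit cube centred there, at most one small square has $\bar r_i<2\Gamma$, so $\bar M\ge2\Gamma$. By (8), for large $R$ a minimizer of $M$ in each cube is an interior local minimum with $M\le F/6$, and these $n^2$ minimizers are $\Gamma$-separated. ∎

**The distortion bound is needed.** With pixels of arbitrary aspect ratio, the squares may be replaced by long thin rectangles. These can act, on a bounded region, as thin slabs around the planes $x=a$, $y=b$ and $z=c$, for $a,b,c\in\{1,\dots,\lfloor N/6\rfloor\}$. With $K-3$ large squares as padding, the last proof gives $\Omega(N^3)$ local minima that are $\Gamma$-separated and lie in distinct basins, for any $\Gamma$ and $\varepsilon$. The drop from cubic to quadratic is thus a property of camera geometry, and does not follow from quasiconvexity alone.

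### 4.3. An obstacle to subquadratic time

Fix $q\ge3$. No $O(n^{2-\delta})$ algorithm with $\delta>0$ is known for deciding whether $q$ out of $n$ planar points, with arbitrary polynomially bounded integer coordinates, are collinear [3]. Vertical lines can be checked by sorting. The next theorem shows that a truly subquadratic constant-factor approximation of (1) would give such an algorithm.

**Theorem 4.** *Let $n\ge2q$ distinct integer points in $[-U,U]^2$ be given, no $q$ of them on a vertical line, and let $\Gamma\ge1$. In $O(n)$ time one can construct a number $t_0>0$ and an instance with $2n-2q$ views, distortion at most $\sqrt2$, $M(\mathbf 0)\le F/2$, and integer data of magnitude $O(\Gamma U^7)$ before normalization, with the following property. If $q$ of the points are collinear, then $M\le t_0$ somewhere in $\Omega$. Otherwise $M>\Gamma t_0$ throughout $\Omega$.*

*Proof.* We may take $U$ to be a positive integer. Put $R=\lceil145\Gamma U^7\rceil$ and $t_0=3U^2/R$. For each input point $(a,b)$, create the view

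$$
E=\big(y-ax-b,\ (1+|a|)z\big),\qquad D=x+ay+6U^3 .
$$

Add $n-2q$ padding views with $E=(x,y)$ and $D=z+R$. Then $K=n-q$, which exceeds the number of padding views by $q$. In every view, $\mathbf c$ and the two rows of $\mathbf A$ are mutually orthogonal, and comparing their norms gives $\kappa\le\sqrt2$ and $F\ge1$. Also $M(\mathbf 0)\le1/6$.

Suppose that $q$ points lie on the line $b=y_0-ax_0$. Then $|x_0|\le2U$ and $|y_0|\le3U^2$, so $(x_0,y_0,0)\in\Omega$. At that point their $q$ views have error $0$, and the padding views have error at most $t_0$.

Suppose instead that no $q$ points are collinear. Any $K$ views include $q$ non-padding views, and hence three that come from non-collinear points. Their rows $(-a,1,-b)$ form a nonsingular integer matrix, whose inverse has entries of magnitude at most $2U^2$. With $\mathbf v=(x,y,1)$, one of the three therefore has $|y-ax-b|\ge\|\mathbf v\|_\infty/(6U^2)$. Its denominator is at most $8U^3\|\mathbf v\|_\infty$. Hence $M\ge1/(48U^5)>\Gamma t_0$ throughout $\Omega$. ∎

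## 5. Conclusions

The median reprojection error can have cubically many local minima. For cameras of bounded distortion and an error level below the focal length, only $O(N^2/\varepsilon)$ of them remain distinct once ridges of relative height $\varepsilon$ are ignored, and (2) gives the exact order in the worst case. The beams that prove this bound also turn one-dimensional sweeping from a tool for local descent into a global approximation method.

The results here are theoretical: the constants have not been optimized, and the algorithm has not been implemented. We also leave open whether the bound $O(N^2/\varepsilon)$ holds for $(1+\varepsilon)$-separated minima over all error levels at once. Theorem 3 treats all levels together only for ridges of factor $8\kappa$.
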